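# Global convergence of nonoverlapping domain decomposition with a relaxed control law for optimal control of semilinear gas networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the virtual control domain decomposition of Leugering, Martin, Schmidt and Sirvent for time-discrete optimal control of gas networks. Its convergence was known locally, for small time steps and fixed switching. We add an under-relaxation of the control law and admit arbitrary time steps, arbitrary initial data, valves and compressors, with controls in a compact box. For suitable Robin and relaxation parameters, the iteration switches only finitely often and all its accumulation points solve the optimality system. For almost every reference control, the whole sequence converges geometrically. The relaxation required is exponentially small in the length of the interface pipes divided by the time step. If the mixed-integer problem has quadratic growth above a threshold of the same kind, the original iteration, with suitable Robin parameters, converges geometrically to the global optimum. On a two-pipe example, the original iteration fails for all Robin parameters.

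**Keywords:** optimal control, gas networks, nonoverlapping domain decomposition, virtual controls, mixed-integer problems, global convergence

## 1. Introduction

Leugering et al. (2017) decompose the optimality system of a time-discrete semilinear gas network by Robin conditions with two parameters, $\sigma>0$ and $\mu\ge0$. Each local system is the optimality system of a "virtual" control problem on a sub-graph. Their main result, Theorem 4, gives convergence in $H^1$ if certain coefficients in an energy estimate are positive. These coefficients depend on the solution and on the errors. The result is therefore local and requires a small time step. It gives no rate, and its proof is carried out without control bounds, valves or compressors. For mixed-integer local problems, their Remark 1 and Example 7 leave open whether the global optimum is stable under the iteration, and when infinitely many changes of the switching can be excluded.

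The method goes back to Lions (1990), Benamou (1996), and Lagnese and Leugering (2004). It was later carried over to friction dominated models by Leugering (2023, 2025), and to decompositions in time by Krug et al. (2021). Hante et al. (2023) prove convergence of a time decomposition for linear-quadratic mixed-integer problems. Krug et al. (2024) treat mixed-integer gas networks by a penalty alternating direction method. For other nonlinear control problems, Na et al. (2022) prove local convergence of an overlapping method, and Ciaramella et al. (2021) study a Robin method numerically as a preconditioner. We know of no convergence theorem for the nonconvex network problem that dispenses with both locality and the small time step.

This article gives such a theorem. We keep the transmission conditions and add the term $\frac\tau2|w-w^{l-1}|^2$ to the virtual cost, where $w$ collects the continuous and binary controls. The original method is the case $\tau=0$. Our assumptions are the following:

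- The continuous controls lie in a compact box, and there are no state constraints.
- Either $\mu=0$, or $\mu/\sigma$ is small in terms of the problem data and the size of the initial data.
- If compressors are present, the cuts are at serial nodes and $\sigma$ exceeds an explicit number.

Under these assumptions we obtain three results.

1. For every time step and all sufficiently large $\tau$, the switching becomes constant and every accumulation point solves the optimality system. For almost every reference control in the cost, the whole sequence converges geometrically (Theorem 2). For $\mu=0$ this extends to several time steps, with the friction coefficient regularized at low pressure (Corollary 2).
2. For $\tau=0$, the iteration converges geometrically to the global mixed-integer optimum if the cost grows quadratically away from it, with a modulus above a threshold (Theorem 3). The threshold is exponentially small in the length of the interface pipes divided by the time step. For fixed switching without compressors, the hypothesis holds for all small time steps (Corollary 1).
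3. In general, neither the term with $\tau$ nor a bound on $\mu/\sigma$ can be dropped (Examples 1 and 2).

Compressors destroy the energy identity on which the earlier proof rests. We replace it by an $\ell^1$-contraction of the Robin map. That order preservation and mass conservation give $\ell^1$-contraction is a principle of Crandall and Tartar (1980); for order properties of gas networks see Misra et al. (2020). Adding state and adjoint errors to the cost to obtain a Lyapunov function is an idea from one-shot optimization; see Hamdi and Griewank (2010) and, for related analyses, Suonperä and Valkonen (2022) and Bonazzoli et al. (2024). The rate in Theorem 2 uses the error bound technique of Luo and Tseng (1993).

Each theorem below is stated after the argument that proves it.

## 2. The network model and the optimal control problem

### 2.1. Network modeling

Consider a finite metric graph with edges $(0,\ell_i)$ and nodes $n_j$, in which every edge has two distinct end nodes. Let $d_{ij}=-1$ if edge $i$ starts at $n_j$ and $d_{ij}=1$ if it ends there. After one semi-implicit time step, the state $y=(p,q)$ of pressures and flows satisfies

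$$
\beta_ip_i+\partial_xq_i=f_i^1,\qquad \alpha_iq_i+\partial_xp_i+\gamma_iq_i|q_i|=f_i^2. \tag{1}
$$

Here $\alpha_i,\beta_i>0$ are proportional to $1/\Delta t$, $0\le\gamma_i\in L^\infty$, and $f\in L^2$. All function spaces are taken edge by edge. We write $p_{ij}=p_i(n_j)$, and $m_{ij}=-d_{ij}q_i(n_j)$ for the flow entering pipe $i$ at $n_j$.

The control is $w=(u,s)\in W=U\times\Sigma$, where $U$ is a compact box and $\Sigma$ is a nonempty set of binary vectors. The nodes are of four kinds.

- At a *junction*, the pressure is continuous and $\sum_im_{ij}=0$.
- At a *simple node*, either $m_{ij}=u_j$ or $p_{ij}=u_j$. Fixed boundary data correspond to degenerate intervals in $U$.
- A *valve* is a serial junction if $s_j=1$. If $s_j=0$, it splits into two simple nodes with zero flow.
- At a *compressor* with incoming pipe $i$ and outgoing pipe $k$, we have $m_{ij}+m_{kj}=0$ and $p_{kj}=(1+s_j(u_j-1))p_{ij}$, where $u_j\ge1$ on $U$.

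For given $w$, these conditions take the common form

$$
p_{ij}=c_{ij}\pi_j,\qquad \sum_im_{ij}=r_j\ \text{ at flow nodes},\qquad \pi_j=r_j\ \text{ at pressure nodes}. \tag{2}
$$

The pressure nodes are the pressure-controlled simple nodes, and all other nodes are flow nodes. We have $r_j\in\{0,u_j\}$ and $c_{ij}\ge1$, with $c_{ij}=1$ except behind a compressor.

### 2.2. The optimal control problem

Given $\kappa,\nu>0$, a target $y^d\in L^2$ and a reference control $u^d$, we consider

$$
\min_{w\in W}\ I(y,w):=\frac\kappa2\|y-y^d\|_{L^2}^2+\frac\nu2|u-u^d|^2+\frac12|s|^2\quad\text{s.t. (1), (2)}. \tag{3}
$$

The state is unique by Theorem 1 below, and we denote the reduced cost by $\hat I(w)$. We call $w$ *stationary* if $0\in\nabla_u\hat I(w)+N_U(u)$, where $N_U$ is the normal cone.

With $A=\alpha+2\gamma|q|$, the adjoint equations are

$$
\beta\phi-\partial_x\psi=-\kappa(p-p^d),\qquad A\psi-\partial_x\phi=-\kappa(q-q^d). \tag{4}
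$$

Writing $m^*_{ij}=d_{ij}\psi_i(n_j)$, the adjoint node conditions are

$$
\phi_{ij}=\phi_j,\qquad \sum_ic_{ij}m^*_{ij}=0\ \text{ at flow nodes},\qquad \phi_j=0\ \text{ at pressure nodes}. \tag{5}
$$

If $\tilde y$ solves the homogeneous linearization of (1) on every edge, integration by parts gives

$$
\kappa\langle y-y^d,\tilde y\rangle=\sum_{i,j}\big(m^*_{ij}\tilde p_{ij}-\phi_{ij}\tilde m_{ij}\big). \tag{6}
$$

Hence $\partial_{u_j}\hat I-\nu(u_j-u^d_j)$ equals $-\phi_j$ for a flow control, $m^*_{ij}$ for a pressure control, and $s_j\pi_jm^*_{kj}$ for a compressor. Stationarity together with (1), (2), (4) and (5) is the optimality system.

## 3. Domain decomposition for the optimal control problem

### 3.1. Ports and Robin data

We cut the graph at some junctions. Every pipe end at a cut becomes a separate node, called a *port*. We assume that $\Sigma$ is a product over the resulting sub-graphs.

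Let $P,Q,\Phi,\Psi$ be the vectors of the port values of $p,m,\phi,m^*$. With the imaginary unit $\mathbf i$, set

$$
Z=P+\mathbf i\Phi,\qquad Y=Q+\mathbf i\Psi,\qquad \zeta=\sigma+\mathbf i\mu,\qquad \delta=1/\sigma .
$$

Let $S$ replace each entry of a port vector by twice the mean over its cut node, minus the entry. This is a symmetric orthogonal matrix, and a permutation if all cuts are serial. The transmission conditions of the entire network are $SZ=Z$ and $SY=-Y$.

Put $\lambda_i=\sqrt{\alpha_i\beta_i}$. Throughout, we assume one of the following.

**(A)** There are no compressors, and $\sigma>0$ is arbitrary.

**(B)** All cuts are serial, and $\sigma\ge\sqrt{\beta_i/\alpha_i}\,\coth(\lambda_i\ell_i)$ for every pipe with a port.

For $z=a+\mathbf ib$ and $w\in W$, we solve the state and adjoint equations on the cut network with the port conditions

$$
P+\delta Q=a,\qquad \Phi+\delta\Psi=b. \tag{7}
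$$

This defines $y(a,w)$, $Q(a,w)$ and $Y(z,w)$. Set

$$
J(a,w)=I(y(a,w),w),\qquad H(z,w)=J(a,w)+b\cdot Q(a,w).
$$

For a variation $\tilde a$ of $a$, the right-hand side of (6) equals $\Psi\cdot\tilde P-\Phi\cdot\tilde Q=\Psi\cdot\tilde a-b\cdot\tilde Q$. Therefore

$$
\nabla_aH=\Psi,\qquad \nabla_bH=Q. \tag{8}
$$

### 3.2. The virtual control iteration

Let $\tau\ge0$, a control $w^0\in W$, and real port vectors $g^1,h^1$ be given. In step $l\ge1$, we take any global minimizer $(v^l,w^l)$ of

$$
\begin{aligned}
\min_{v,\;w\in W}\quad& I(y,w)+\frac\tau2|w-w^{l-1}|^2+\frac1{2\mu}|v|^2+\frac\mu2|P|^2-h^l\cdot P\\
\text{s.t.}\quad&\text{(1), (2) on the cut network},\qquad Q+\sigma P=g^l+v .
\end{aligned} \tag{9}
$$

For $\mu=0$ we set $v=0$ and omit its cost. Problem (9) splits into independent problems on the sub-graphs. A minimizer exists because the cost is continuous and coercive in $v$, and $W$ is compact.

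We then put

$$
a^l=\delta(g^l+v^l),\quad b^l=\delta(h^l-\mu P^l),\quad z^l=a^l+\mathbf ib^l,\quad Y^l=Y(z^l,w^l),\quad Z^l=z^l-\delta Y^l,
$$

and update the interface data by

$$
g^{l+1}+\mathbf ih^{l+1}=S(\zeta Z^l-Y^l). \tag{10}
$$

For $\mu>0$, differentiating (9) with respect to $a$ and using (8) gives $\Psi^l-\sigma b^l+\sigma v^l/\mu=0$, that is, $v^l=\mu\Phi^l$. Thus, for all $\mu\ge0$,

$$
\zeta Z^l+Y^l=g^l+\mathbf ih^l. \tag{11}
$$

Equations (10) and (11) are the transmission conditions (24) of Leugering et al. (2017). The parameter $\tau$ changes only the control law. At a flow control with inactive bounds, for instance,

$$
u_j^l=\frac{\tau}{\nu+\tau}\,u_j^{l-1}+\frac{\nu}{\nu+\tau}\Big(u^d_j+\frac{\phi_j^l}{\nu}\Big).
$$

### 3.3. Two obstructions

**Example 1** (failure for $\tau=0$ and all Robin parameters). Take two consecutive pipes of length one, cut at their common node, with flow controls at the outer ends. Let $\alpha=\beta=\gamma=f^1=1$ and $f^2=2$. Then $p=q=1$ is the state of a control $\bar u$.

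On either pipe, nearby solutions of (1) depend smoothly on their pressure and flow $\xi=(\xi_1,\xi_2)$ at the cut. We count $\xi_2$ positive into pipe 1. Let $F_i(\xi)$ be the cost on pipe $i$, including its control cost, and let $\bar\xi$ belong to $\bar u$.

The gradient and the Hessian of $F_i$ at $\bar\xi$ can be prescribed freely through the choice of $q_i^d$. To see this, note that $\partial_x^2q=q+q^2-2$. At $\bar\xi$, therefore,

$$
(\partial_x^2-3)\,\partial_{\xi_k}q=0,\qquad(\partial_x^2-3)\,\partial_{\xi_k}\partial_{\xi_n}q=2\,\partial_{\xi_k}q\,\partial_{\xi_n}q .
$$

The two first derivatives form a basis of the span of $e^{\pm\sqrt3x}$, so their three products are linearly independent. The five derivatives of $q$ are thus linearly independent, and their scalar products with $q_i^d$ are arbitrary.

We choose zero gradients and the Hessians

$$
H_1=\begin{pmatrix}-2&3\\3&-2\end{pmatrix},\qquad H_2=\begin{pmatrix}6&0\\0&6\end{pmatrix}.
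$$

The sum $H_1+H_2$ is positive definite, and $u\mapsto\xi$ is a local diffeomorphism. On a small box $U$ centered at $\bar u$, the cost $\hat I$ is therefore strongly convex, and $\bar u$ is its only stationary point.

Let $\tau=0$ and $\mu>0$. The virtual cost on pipe $i$ has the Hessian $B_i=H_i+N_i$, where $N_{1}$ and $N_2$ represent the forms $(\sigma\xi_1\pm\xi_2)^2/\mu+\mu\xi_1^2$. The form $B_1$ is positive at $(1,1)$. It is negative at $(1,-\sigma)$ if $\mu\le1$, and at $(0,1)$ if $\mu\ge1$. For $\mu=0$, the admissible direction is $(1,-\sigma)$, on which $H_1$ is negative. So $\bar\xi$ never minimizes the virtual cost on pipe 1. A limit of the iteration would have to be both stationary and a minimizer of (9). Hence no run converges, for any $\sigma>0$ and $\mu\ge0$.

Solving only the local optimality systems does not give stability either. These systems say that $(\Psi_1,-\Phi_1)=\nabla F_1$ and $(\Psi_2,\Phi_2)=\nabla F_2$. By (10) and (11), the linearized step maps the error of the neighbor to the new error on pipe $i$ through $T_i=\mathrm{Id}-B_i^{-1}(H_1+H_2)$. We have $\mathrm{Id}-T_2T_1=B_2^{-1}(N_1+N_2)B_1^{-1}(H_1+H_2)$, so

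$$
\det(\mathrm{Id}-T_2T_1)=\frac{4(\sigma^2+\mu^2)\det(H_1+H_2)}{(\mu\det B_1)(\mu\det B_2)}<0 .
$$

This persists at $\mu=0$. Indeed, $\mu\det B_i$ is, up to sign, the determinant of the linearized local conditions (11), and it tends to the nonzero value of the form $H_i$ at $(1,\mp\sigma)$. The linearized iteration thus has a real eigenvalue greater than one. Under-relaxation of $(g,h)$ cannot remove such an eigenvalue.

**Example 2** (a bound on $\mu/\sigma$ is needed). In the same network let $U=\{\bar u\}$, so that $\tau$ plays no role. Choose the targets so that the cost of each pipe, as a function of its port pressure, has first derivative $0$ and second derivative $\chi$ at the solution. By (6), the linearized traces satisfy $Q=DP$ and $\Psi=D\Phi+\chi P$, with $D=\tanh(\sqrt3)/\sqrt3$. On each pipe, the map $\zeta Z+Y\mapsto\zeta Z-Y$ has the real determinant

$$
\frac{(\sigma-D)^2+\mu^2-\mu\chi}{(\sigma+D)^2+\mu^2+\mu\chi}.
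$$

Its modulus exceeds one if $\mu\chi<-2\sigma D$ and the denominator is nonzero. So every pair $\sigma,\mu>0$ is linearly unstable for some targets.

## 4. Wellposedness and interface estimates

Let $K\ge2$ be an upper bound for the number of edges and for

$$
\alpha_i^{\pm1},\ \beta_i^{\pm1},\ \ell_i^{\pm1},\ \|\gamma\|_\infty,\ \|f\|_{L^2},\ \|y^d\|_{L^2},\ \kappa,\ \nu,\ |u^d|,\ \max_U|u|,\ \delta .
$$

The letter $C$ denotes numbers bounded by $K^c$, and $C_R$ denotes numbers bounded by $(K+R)^c$, with absolute exponents $c$. In particular, these constants do not grow with $\sigma$, $\mu$ or $\tau$. We define

$$
\eta=\exp\big(-\tfrac14\min\{\lambda_i\ell_i:\ \text{pipe } i\text{ has a port}\}\big).
$$

On real port vectors, $\|\cdot\|$ is the $\ell^2$-norm in case (A) and the $\ell^1$-norm in case (B), and $\|\cdot\|_*$ is its dual. The matrix $S$ is an isometry for both norms.

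### 4.1. The linear problem on a single pipe

Let $\alpha\le A(x)\le\bar A$ with $\bar A\ge1$, and consider

$$
\beta p+\partial_xq=F^1,\qquad Aq+\partial_xp=F^2\qquad\text{on }(0,\ell). \tag{12}
$$

For prescribed end pressures, the Lax–Milgram lemma gives a unique solution. Its $H^1$-norm is at most $C_{\bar A}$ times the norm of the data.

Let $F=0$. Integration by parts shows that the inflows are given by a symmetric matrix,

$$
\begin{pmatrix}q(0)\\-q(\ell)\end{pmatrix}=\begin{pmatrix}D_0&-D_*\\-D_*&D_1\end{pmatrix}\begin{pmatrix}p(0)\\p(\ell)\end{pmatrix},
$$

whose quadratic form is the energy $E=\int(\beta p^2+Aq^2)\,dx$. We apply $\|\varphi\|_\infty^2\le\ell^{-1}\|\varphi\|^2_{L^2}+2\int|\varphi\,\partial_x\varphi|$ to $p$ and $q$ and use (12). This gives

$$
\|p\|_\infty^2+\|q\|_\infty^2\le C\bar A^{1/2}E. \tag{13}
$$

Let $y^{(0)}=(p^{(0)},q^{(0)})$ be the homogeneous solution with end pressures $(1,0)$. Its flow satisfies $\partial_x^2q=\beta Aq$ and $\partial_xq(\ell)=0$. So $q$ has constant sign and $|q|$ is nonincreasing. Since $q(0)=E>0$, we obtain $0<q^{(0)}\le D_0$ and $0\le p^{(0)}\le1$. Comparison with $\partial_x^2q=\lambda^2q$ on $(0,x)$ gives $q^{(0)}(x)\le D_0/\cosh(\lambda x)$.

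The pressure $p^{(0)}$ minimizes $\int(\beta p^2+(\partial_xp)^2/A)$ for its end values, so $D_0$ is largest when $A=\alpha$. Together with (13) and a reflection, this yields, for $k=0,1$,

$$
\frac1{C\bar A^{1/2}}\le D_k\le\sqrt{\beta/\alpha}\,\coth(\lambda\ell),\qquad 0<D_*\le\frac{D_k}{\cosh(\lambda\ell)}. \tag{14}
$$

The energy of $y^{(0)}$ on $(\ell/2,\ell)$ equals $p^{(0)}(\ell/2)\,q^{(0)}(\ell/2)$. If $y^{(1)}$ is the solution with end pressures $(0,1)$, we therefore have

$$
\|y^{(0)}\|_{L^2(\ell/2,\ell)}+\|y^{(1)}\|_{L^2(0,\ell/2)}\le Ce^{-\lambda\ell/4}. \tag{15}
$$

For general $F$, integrating $\partial_x(qp^{(0)}-pq^{(0)})$ gives

$$
q(0)=D_0p(0)-D_*p(\ell)-\int_0^\ell\big(F^1p^{(0)}-F^2q^{(0)}\big)\,dx. \tag{16}
$$

### 4.2. The linear problem on the network

We now impose (12) on all pipes of the cut network, together with

$$
p_{ij}=c_{ij}\pi_j+e_{ij},\qquad \sum_im_{ij}=r_j\ \text{ or }\ \pi_j=r_j\ \text{ as in (2)},\qquad P+\delta Q=a. \tag{17}
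$$

The data $e,r,a$ are arbitrary, except that $c_{ij}=1$ and $e_{ij}=0$ at ports.

*Solvability.* First let $F=0$ and $e=0$. Define a matrix $M$ on all nodes, including the ports, by $(M\pi)_j=\sum_im_{ij}$. Its off-diagonal entries are nonpositive. Let $D_{ij}$ be the diagonal coefficient of pipe $i$ at $n_j$. By (14),

$$
M_{jj}=\sum_ic_{ij}D_{ij}\in\Big[\frac1{C\bar A^{1/2}},\,C\Big],\qquad \sum_kM_{kj}=\sum_ic_{ij}(D_{ij}-D_{i*})\ge\frac{M_{jj}}C .
$$

We use a standard fact. A matrix $M'$ with nonpositive off-diagonal entries and positive column sums $k_j$ has a nonnegative inverse, and $\sum_jk_j|\pi_j|\le|M'\pi|_1$.

The matrix of (17) arises from $M$ by deleting the pressure nodes and adding $\sigma$ to the diagonal at the ports. Hence (17) is uniquely solvable, and $\sigma|P|_1\le\sigma|a|_1+C|r|$. We next regard the ports as pressure nodes and use the same fact again. This gives $\sum_jM_{jj}|\pi_j|\le C(|a|+|r|)$, with the sum taken over all nodes. Since $|q^{(k)}|\le D_k$,

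$$
\|q\|_\infty\le C(|a|+|r|),\qquad\text{with $C$ independent of }\bar A. \tag{18}
$$

General $F$ and $e$ are removed by subtracting solutions on single pipes. We obtain

$$
\|y\|_{H^1}\le C_{\bar A}\big(\|F\|_{L^2}+|e|+|r|+|a|\big). \tag{19}
$$

The pair $(\phi,-\psi)$ also satisfies a system of the form (12), with inflows $m^*$. The nodal matrix belonging to (5) is $M^\top$. Evaluating the nodal equation at a node where $|\phi_j|$ is largest gives unique solvability and (19) for the adjoint problem, also with inhomogeneous data in (5).

*Contraction.* We claim that, for $F=0$, $e=0$ and $r=0$,

$$
\|a-2\delta Q\|\le\Big(1-\frac{\delta}{C\bar A^{1/2}}\Big)\|a\|. \tag{20}
$$

In case (A), the nodal terms cancel and $P\cdot Q=\sum_iE_i$. Thus $|a-2\delta Q|^2=|a|^2-4\delta\sum_iE_i$. By (13), $|a|^2\le C\bar A^{1/2}\sum_iE_i$, and (20) follows.

In case (B), it suffices to take for $a$ the unit vector of a port $j$. Then $\pi\ge0$, and row $j$ gives $(\sigma+M_{jj})\pi_j\ge\sigma$. By (B) and (14), $\pi_j\ge1/2$. Consequently $a-2\delta Q=2P-a$ is nonnegative, and its $\ell^1$-norm is $1-2\delta\sum_kQ_k$. Now $(M\pi)_k$ vanishes at flow nodes and is nonpositive at pressure nodes. Therefore

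$$
\sum_{\text{ports }k}Q_k\ \ge\ \sum_{\text{all }k}(M\pi)_k\ \ge\ \frac{M_{jj}\pi_j}{C}\ \ge\ \frac1{C\bar A^{1/2}},
$$

which proves (20). No condition on the compression ratios along cycles is needed.

### 4.3. Solvability and smoothness of the nonlinear problem

On one pipe with prescribed end pressures $p_0,p_\ell$, system (1) is the Euler–Lagrange equation of

$$
\int_0^\ell\Big(\frac{(\partial_xq-f^1)^2}{2\beta}+\frac\alpha2q^2+\frac\gamma3|q|^3-f^2q\Big)dx+p_\ell q(\ell)-p_0q(0).
$$

This functional is strongly convex on $H^1$. So there is a unique solution, and it depends continuously on the end pressures.

Fix $w$. Consider the continuous map that sends the unknown nodal pressures $\pi$ to $\sum_im_{ij}$ at flow nodes and to $P+\delta Q$ at ports. The difference of two solutions with flows $q,\tilde q$ solves (12) with $F=0$ and

$$
\alpha\le A\le\alpha+\gamma(|q|+|\tilde q|).
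$$

By Section 4.2, the map is injective. It is also proper. Indeed, compare with the solution for which the unknown pressures vanish, whose norm is at most $C$. Then (18) bounds $q$, hence $\bar A$, in terms of the value of the map, and (19) bounds $\pi$. The image is open by invariance of domain and closed by properness, so the map is bijective. The same comparison gives $\|q\|_\infty\le C(1+|a|)$, and $\|y\|_{H^1}\le C_R$ for $|a|\le R$.

The map $q\mapsto\gamma q|q|$ from $H^1$ to $L^2$ has a Lipschitz derivative. By (19) and the implicit function theorem, $y$ is $C^1$ in $(a,u)$, with derivative bounded by $C_R$ for $|a|\le R$. The difference of the derivatives at two points solves (12), (17) with data bounded by $C_R$ times the distance of the points. The same holds for the difference of two adjoints when $|z|\le R$. So these quantities are Lipschitz continuous in $(z,u)$. Distinct binary vectors have distance at least one, so Lipschitz continuity in $s$ follows from boundedness. Finally, (20) applies to the derivative with $\bar A\le C(1+|a|)$. In summary,

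$$
|P|+|Q|\le C(1+|a|),\qquad \|\mathrm{Id}-2\delta\,\partial_aQ(a,w)\|\le1-\frac{\delta}{C(1+\|a\|)^{1/2}}. \tag{21}
$$

### 4.4. Influence of the controls on the ports

We show that

$$
|Y(z,w)-Y(z,w')|\le C_R\,\eta\,|w-w'|\qquad\text{for }|z|\le R. \tag{22}
$$

Put $\Delta=|w-w'|$, and mark differences by a tilde. Consider a port, say at $x=0$ of its pipe.

On this pipe, $\tilde y$ solves (12) with $F=0$ and $\tilde P=-\delta\tilde Q$. By (16), $(1+\delta D_0)\tilde Q=-D_*\tilde p(\ell)$. Since $|\tilde p(\ell)|\le C_R\Delta$, (14) gives $|\tilde Q|+|\tilde P|\le C_R\eta\Delta$. Moreover, $\tilde y=\tilde Py^{(0)}+\tilde p(\ell)y^{(1)}$, so (15) gives $\|\tilde y\|_{L^2(0,\ell/2)}\le C_R\eta\Delta$.

The pair $(\tilde\phi,-\tilde\psi)$ solves (12) with $|F|\le C_R|\tilde y|$ pointwise and $\tilde\Phi=-\delta\tilde\Psi$. We apply (16) once more. The integral over $(0,\ell/2)$ is at most $C_R\eta\Delta$ by the bound just obtained. The integral over $(\ell/2,\ell)$ has the same bound by (15), and so has $D_*\tilde\phi(\ell)$ by (14). This proves (22).

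**Theorem 1** *Assume (A) or (B). The state and adjoint problems are uniquely solvable on the cut network and on the entire network. For $|z|\le R$, the state, its derivative with respect to $(a,u)$, and the adjoint are bounded and Lipschitz continuous in $(z,w)$, in $H^1$ and with constant $C_R$. On the entire network, the same holds with constant $C$. The traces satisfy (21) and (22).*

## 5. Convergence

### 5.1. The iteration on the interface

By (10) and (11), $\zeta(Z^{l+1}-SZ^l)=-(Y^{l+1}+SY^l)$. Write $1/\zeta=\delta(1-\vartheta)$, where $\vartheta=\mathbf i\mu/\zeta$ and $|\vartheta|\le\mu/\sigma$. Substituting $Z=z-\delta Y$, we find

$$
z^{l+1}=\mathcal T_{w^l}(z^l)+\delta\vartheta\,(Y^{l+1}+SY^l),\qquad \mathcal T_w(z):=S\big(z-2\delta Y(z,w)\big). \tag{23}
$$

Let $z^*(w)=a^*(w)+\mathbf ib^*(w)$ be the value of $Z+\delta Y$ for the state and adjoint of $w$ on the entire network. Then $|z^*(w)|\le C$. Since these traces satisfy $SZ=Z$ and $SY=-Y$, the point $z^*(w)$ is fixed by $\mathcal T_w$.

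Next we compare $(v^l,w^l)$ with $(v^l,w)$ in (9). Here $P-P^l=-\delta(Q-Q^l)$ and $\mu P^l-h^l=-\sigma b^l$. Hence, for all $w\in W$,

$$
H(z^l,w^l)+\frac\tau2|w^l-w^{l-1}|^2\le H(z^l,w)+\frac\tau2|w-w^{l-1}|^2+\frac{\mu\delta^2}2|Q(a^l,w)-Q^l|^2. \tag{24}
$$

### 5.2. Boundedness of the iterates

Let $\mu\le\sigma$. We first show that

$$
\delta|g^l+\mathbf ih^l|\le R\quad\Longrightarrow\quad|z^l|\le C_R. \tag{25}
$$

This is clear for $\mu=0$. For $\mu>0$, the cost in (9) at $(0,w^{l-1})$ is at most $\sigma C_R$. By (21), the cost at the minimizer is at least $\frac\sigma2|a^l-\delta g^l|^2-\sigma RC(1+|a^l|)$. This bounds $a^l$, and then $b^l=\delta h^l-\delta\mu P^l$.

Now let $\delta|g^1+\mathbf ih^1|\le B$. Suppose for the moment that

$$
|\vartheta|\,|Y^{l+1}+SY^l|\le1 \tag{26}
$$

in every step. We use (21) in (23), together with $\Psi=\nabla_aJ+(\partial_aQ)^\top b$. This gives

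$$
\|a^{l+1}\|\le\|a^l\|-\frac{\delta\|a^l\|}{C(1+\|a^l\|)^{1/2}}+C\delta,
$$

$$
\|b^{l+1}\|_*\le\Big(1-\frac\delta{C_R}\Big)\|b^l\|_*+C_R\,\delta\qquad\text{if }\|a^l\|\le R.
$$

By the first inequality, $\|a^l\|$ never grows by more than $C$ in one step. Above a level of size $C$, it drops by at least $\delta$. So $\|a^l\|\le C_B$ always, and $\|a^l\|\le C$ eventually. The second inequality then gives the same two statements for $b^l$.

The bound $|z^l|\le C_B$ uses (26) only for earlier steps. By (10) and (25), it implies $|Y^l|+|Y^{l+1}|\le C_B$. Hence (26) holds by induction if $\mu/\sigma\le1/C_B$, which we assume from now on.

Consequently, there is a ball $\mathcal B$ of radius $C$, independent of $B$, that contains every $z^*(w)$ and all but finitely many $z^l$. Below, $l$ is so large that the iterates remain in $\mathcal B$. By (22), the last term in (24) is then at most $C\eta^2|w-w^l|^2$.

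### 5.3. Error estimates

Take two points of $\mathcal B$ with difference $\tilde a+\mathbf i\tilde b$. By Theorem 1, there are constants $C_1,C_2\ge K$ of type $C$ such that the real and imaginary parts of the difference of their images under $\mathcal T_w$ are bounded, in $\|\cdot\|$ and $\|\cdot\|_*$ respectively, by

$$
(1-\delta/C_1)\|\tilde a\|\qquad\text{and}\qquad(1-\delta/C_1)\|\tilde b\|_*+\delta C_2\|\tilde a\|.
$$

Define $|z|_\circ=\|a\|+\|b\|_*/(2C_1C_2)$ and $\varepsilon=\delta/(8C_1)\le1/8$. Then

$$
|\mathcal T_w(z)-\mathcal T_w(z')|_\circ\le(1-4\varepsilon)|z-z'|_\circ\qquad\text{on }\mathcal B. \tag{27}
$$

By (22), $|\mathcal T_w(z)-\mathcal T_{w'}(z)|_\circ\le C\delta\eta|w-w'|$. It follows that

$$
|z^*(w)-z^*(w')|_\circ\le C\eta|w-w'|. \tag{28}
$$

*Propagation of the interface error.* Fix $w\in W$, and put $e_l=|z^l-z^*(w)|_\circ$ and $Y^*=Y(z^*(w),w)$. Since $SY^*=-Y^*$, the last term in (23) equals $\delta\vartheta\,[(Y^{l+1}-Y^*)+S(Y^l-Y^*)]$. Its norm is at most

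$$
C\delta|\vartheta|\big(e_l+e_{l+1}+\eta|w^l-w|+\eta|w^{l+1}-w|\big).
$$

After enlarging $C_B$, we have $C\delta|\vartheta|\le\varepsilon$. Using (27) and $(1-3\varepsilon)/(1-\varepsilon)\le1-2\varepsilon$, we obtain

$$
e_{l+1}\le(1-2\varepsilon)e_l+C\delta\eta\big(|w^l-w|+|w^{l+1}-w|\big). \tag{29}
$$

*Comparison of virtual and true costs.* We claim that, for $z\in\mathcal B$ and $w,w'\in W$,

$$
\big|\hat I(w)-\hat I(w')-H(z,w)+H(z,w')\big|\le C\eta|w-w'|\big(\eta|w-w'|+|z-z^*(w')|_\circ\big). \tag{30}
$$

Write $z'=a'+\mathbf ib'=z^*(w')$, and define

$$
L(a,w)=H(a+\mathbf ib',w)+\frac\sigma2\,b'\cdot(S-\mathrm{Id})a .
$$

For every control, $(S-\mathrm{Id})z^*=-2\delta Y^*$. Therefore

$$
L(a^*(w),w)=\hat I(w),\qquad\nabla_aL(a,w)=\Psi(a+\mathbf ib',w)-\Psi(z',w').
$$

For $z=z'$, the left-hand side of (30) equals $|L(a^*(w),w)-L(a',w)|$. By (28), the segment from $a'$ to $a^*(w)$ has length at most $C\eta|w-w'|$. By Theorem 1, $\nabla_aL$ has the same bound on this segment. This proves (30) for $z=z'$. The general case follows because, by (8) and (22), the gradient of $z\mapsto H(z,w)-H(z,w')$ is at most $C\eta|w-w'|$.

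Estimate (30) holds also when $w$ and $w'$ have different switching vectors.

### 5.4. Convergence with a relaxed control law

Put $t_l=|z^l-z^*(w^l)|_\circ$ and $\Delta_l=|w^{l+1}-w^l|$.

*Descent.* We use (29) with $w=w^l$, followed by (28). This gives $t_{l+1}\le(1-2\varepsilon)t_l+C\eta\Delta_l$. By convexity of the square,

$$
t_{l+1}^2\le(1-2\varepsilon)t_l^2+C\sigma\eta^2\Delta_l^2 .
$$

Next we take (24) in step $l+1$ with $w=w^l$, and (30) with $(z,w,w')=(z^{l+1},w^{l+1},w^l)$. Bounding $|z^{l+1}-z^*(w^l)|_\circ$ by (29), we obtain

$$
\hat I(w^{l+1})-\hat I(w^l)\le-\frac\tau2\Delta_l^2+C\eta^2\Delta_l^2+C\eta\Delta_lt_l\le-\Big(\frac\tau2-C\sigma\eta^2\Big)\Delta_l^2+\varepsilon t_l^2 .
$$

Let $\tau\ge C\sigma\eta^2$ with $C$ sufficiently large. Adding the last two estimates, we find for $\mathcal E_l=\hat I(w^l)+t_l^2$ that

$$
\mathcal E_{l+1}\le\mathcal E_l-\frac\tau4\Delta_l^2-\varepsilon t_l^2. \tag{31}
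$$

Since $\mathcal E_l\ge0$, both $\Delta_l$ and $t_l$ are square summable. Each change of $s$ makes $\Delta_l\ge1$, so $s^l$ is eventually constant.

*Accumulation points.* Let $w^l\to\bar w$ along a subsequence. Along it, $w^{l-1}\to\bar w$ and $z^l\to z^*(\bar w)$. We pass to the limit in (24) and apply (30). This gives

$$
\hat I(\bar w)\le\hat I(w)+\tau|w-\bar w|^2\qquad\text{for all }w\in W. \tag{32}
$$

In particular, $\bar w$ is stationary.

*Rate.* We call a stationary point $(\bar u,\bar s)$ *regular* if there is a number $k$ such that

$$
|u-\bar u|\le k\,\operatorname{dist}\big(0,\nabla_u\hat I(u,\bar s)+N_U(u)\big)\qquad\text{for all }u\in U\text{ near }\bar u. \tag{33}
$$

Suppose that an accumulation point $\bar w$ is regular. It is then isolated among the stationary points. The set of accumulation points is connected because $\Delta_l\to0$. Hence $w^l\to\bar w$, and $\mathcal E_l$ decreases to $\hat I(\bar w)$.

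Apply (24) in step $l+1$ and (30) with $w'=w^{l+1}$. Letting $w$ tend to $w^{l+1}$ along segments in $U$, we get

$$
\nabla_u\hat I(w^{l+1})\cdot(u-u^{l+1})\ge-\rho_l\,|u-u^{l+1}|\quad\text{for all }u\in U,\qquad\rho_l:=\tau\Delta_l+C\eta\,t_{l+1}.
$$

So the distance in (33) is at most $\rho_l$ at $u^{l+1}$, and $|u^{l+1}-\bar u|\le k\rho_l$. Since $\nabla_u\hat I$ is Lipschitz continuous,

$$
\hat I(w^{l+1})-\hat I(\bar w)\le\rho_l|u^{l+1}-\bar u|+C|u^{l+1}-\bar u|^2.
$$

With (31), there are thus numbers $k',k''$ independent of $l$ such that

$$
\mathcal E_{l+1}-\hat I(\bar w)\le k'(\Delta_l^2+t_l^2)\le k''(\mathcal E_l-\mathcal E_{l+1}).
$$

Therefore $\mathcal E_l-\hat I(\bar w)$ decays geometrically. By (31), so do $\Delta_l$ and $t_l$. Hence $w^l$ and $z^l$ converge geometrically, and by Theorem 1 so do the states and adjoints.

*Regularity is generic.* The argument is in the spirit of Spingarn and Rockafellar (1979) and uses the normal map of Robinson (1992). Fix $\bar s$, let $\Pi$ be the projection onto $U$, and put

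$$
\mathcal N(x)=\nabla_u\hat I(\Pi x,\bar s)+\nu u^d+x-\Pi x .
$$

This map is Lipschitz continuous and does not depend on $u^d$. By Rademacher's theorem and the area formula, the points at which $\mathcal N$ has no invertible derivative have an image of measure zero. Let $\nu u^d$ lie outside this image.

If $\bar u$ is stationary, then $\bar x=\bar u-\nabla_u\hat I(\bar u,\bar s)$ satisfies $\Pi\bar x=\bar u$ and $\mathcal N(\bar x)=\nu u^d$. Hence $|x-\bar x|\le k|\mathcal N(x)-\nu u^d|$ near $\bar x$. For $u\in U$ and $n\in N_U(u)$, take $x=u+n$. Then

$$
|u-\bar u|\le|x-\bar x|,\qquad\mathcal N(x)-\nu u^d=\nabla_u\hat I(u,\bar s)+n .
$$

If $u$ is near $\bar u$ and the last vector is small, then $x$ is near $\bar x$, and (33) follows. If that vector is not small, (33) holds after enlarging $k$. Since $\Sigma$ is finite, we have proved the following.

**Theorem 2** *There is an absolute constant $c$ with the following property. Assume (A) or (B). Let $w^0\in W$ and $\delta|g^1+\mathbf ih^1|\le B$, and let*

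$$
\sigma\ge(K+B)^c\mu,\qquad\tau\ge K^c\sigma\eta^2 .
$$

*Then every sequence generated by (9), (10) satisfies:*

1. *The switching vector $s^l$ changes only finitely often.*
2. *The $H^1$-distance between the local states and adjoints and those of $w^l$ on the entire network tends to zero.*
3. *Every accumulation point of $(w^l)$ solves the optimality system of (3) and satisfies (32).*
4. *If one accumulation point is regular, then controls, states, adjoints and traces converge geometrically, the states and adjoints in $H^1$.*

*For almost every $u^d$, all stationary points are regular.*

For $\mu=0$, the conditions do not involve the initial data. Inequality (32) gives $\hat I(\bar w)\le\min_W\hat I+\tau(\operatorname{diam}W)^2$. This is useful when $\eta$ is small, since $\tau$ may then be small. When $\eta$ is not small, the required $\tau$ can be large enough to suppress switching, and we claim no global optimality.

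### 5.5. Convergence of the original iteration

Let $\tau=0$. Assume that, for some $\bar w\in W$ and $\omega>0$,

$$
\hat I(w)\ge\hat I(\bar w)+\omega|w-\bar w|^2\qquad\text{for all }w\in W. \tag{34}
$$

Put $e_l=|z^l-z^*(\bar w)|_\circ$. From (24) with $w=\bar w$ and (30) with $w'=\bar w$, we get

$$
\omega|w^l-\bar w|^2\le\hat I(w^l)-\hat I(\bar w)\le C\eta^2|w^l-\bar w|^2+C\eta|w^l-\bar w|\,e_l .
$$

If $\omega\ge2C\eta^2$, then $|w^l-\bar w|\le2C\eta e_l/\omega$. Inserting this in (29) gives

$$
e_{l+1}\le(1-2\varepsilon)e_l+\frac{C\delta\eta^2}\omega(e_l+e_{l+1}).
$$

For $\omega\ge C\eta^2$ with a larger $C$, the fraction is at most $\varepsilon/2$. Then $e_{l+1}\le(1-\varepsilon)e_l$.

**Theorem 3** *There is an absolute constant $c$ with the following property. Assume (A) or (B), and let (34) hold with $\omega\ge K^c\eta^2$. Let $\tau=0$, $\delta|g^1+\mathbf ih^1|\le B$ and $\sigma\ge(K+B)^c\mu$. Then the iteration converges to the global minimizer $\bar w$ of the mixed-integer problem (3), and $s^l=\bar s$ after finitely many steps. The errors of controls and traces, and the $H^1$-errors of states and adjoints, are $O\big((1-K^{-c}\sigma^{-1})^l\big)$.*

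Under (34), this settles the questions on stability and on infinite switching recalled in the introduction.

We now verify (34) for small time steps. Assume that there are no compressors and that $s$ is fixed. Let $(\alpha,\beta,f)=(\hat\alpha,\hat\beta,\hat f)/\Delta t$, with all other data fixed. Then $K=O(1/\Delta t)$ and $\eta$ is exponentially small in $1/\Delta t$, so $K^c\eta^2\to0$.

Stretch all pipes by the factor $1/\Delta t$. The coefficients become $\hat\alpha$, $\hat\beta$ and $\Delta t\,\gamma$, and the tracking weight becomes $\kappa\Delta t$. The $L^2$-norms of $\hat f$ and $y^d$ are $O(\Delta t^{-1/2})$.

We test (1) with $y$ minus a lift of the boundary data supported within unit distance of the simple nodes. The nodal terms cancel and the friction is monotone. This gives $\|y\|_{L^2}=O(\Delta t^{-1/2})$. By the first equation in (1), the same bound holds for $\|q\|_\infty$. So the linearized coefficient $\hat\alpha+2\Delta t\,\gamma|q|$ is bounded.

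The same test now bounds the solution operator of the linearized problem from $L^2$ and boundary data to $H^1$, uniformly in $\Delta t$. Hence $\partial_uy=O(1)$ in $H^1$. The difference of two such derivatives has the source $2\Delta t\,\gamma(|q|-|\tilde q|)\partial_u\tilde q$, up to sign. So $\partial_uy$ has Lipschitz constant $O(\Delta t)$. The tracking gradient $\kappa\Delta t\langle y-y^d,\partial_uy\rangle$ then has Lipschitz constant $O(\Delta t)$ as well. For small $\Delta t$, the cost $\hat I$ is therefore strongly convex with modulus $\nu/2$, and (34) holds with $\omega=\nu/4$.

**Corollary 1** *Without compressors and for fixed switching, the growth hypothesis of Theorem 3 holds for all sufficiently small $\Delta t$ in the above scaling. In particular, for $\mu=0$, any fixed $\sigma>0$ and small $\Delta t$, the original iteration converges geometrically to the global minimizer from all initial data.*

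### 5.6. Several time steps

Consider $N$ consecutive time steps with a given initial state in $H^1$. On level $n$, the data in (1) are

$$
f=(\beta p_{n-1},\alpha q_{n-1}),\qquad\gamma_i=\Gamma_i(p_{i,n-1}).
$$

We assume that $\Gamma_i\colon\mathbb R\to[0,\infty)$ has a locally Lipschitz derivative. This covers the physical coefficient, a multiple of $1/p$, after modification below any positive pressure.

The cost is the sum of the costs (3), and all control and port vectors are stacked over the levels. Let $\mu=0$. We define $H$ as before and the adjoint traces by $\Psi=\nabla_aH$ and $\Phi=b-\delta\Psi$. Then (23) and (24) are unchanged.

The argument of Section 4.3 also gives differentiability with respect to $(f,\gamma)$. By composition, $J$ and $Q$ have derivatives that are bounded and Lipschitz continuous on bounded sets. In particular, (22) holds with $\eta=1$.

Since $Q_n$ depends only on $a_1,\dots,a_n$ and $w$, the map $\mathcal T_w$ is block triangular in the order

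$$
a_1,\dots,a_N,\ b_N,\dots,b_1 .
$$

Its diagonal blocks are $S(\mathrm{Id}-2\delta\,\partial_{a_n}Q_n)$ and $S(\mathrm{Id}-2\delta\,\partial_{a_n}Q_n)^\top$. They obey (21), in $\|\cdot\|$ and $\|\cdot\|_*$ respectively, once the preceding blocks are bounded.

We apply Section 5.2 block by block. This yields a ball, independent of the initial data, in which the iterates eventually remain. The fixed points $z^*(w)$ exist and are uniformly bounded: $a^*$ comes from the state on the entire network, and $b^*$ solves a linear triangular system with contractive diagonal blocks. On a ball containing both, (27) holds for a sum of the block norms with sufficiently fast decreasing weights. The rest of Sections 5.3 and 5.4 uses only these properties.

**Corollary 2** *Consider the $N$-step problem with $\Gamma_i$ as above. Let (A) or (B) hold on all levels, and let $\mu=0$. There is a number $\tau_0$, depending on the problem and on $\sigma$ but not on the initial iterate, such that all conclusions of Theorem 2 hold for $\tau\ge\tau_0$.*

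## 6. Conclusion

With an under-relaxed control law and suitable Robin parameters, the virtual control decomposition needs neither a small time step nor an initial guess near the solution. It also covers control bounds, compressors and valves. Under the growth condition of Theorem 3, the relaxation is unnecessary and the limit is the global mixed-integer optimum.

State constraints and the continuous-time problem are not treated here. For $\mu>0$, our bound on $\mu/\sigma$ depends on the size of the initial data, and we do not know whether this dependence can be removed. For ratios $\mu/\sigma$ above that bound, we do not extend the local result of Leugering et al. (2017).
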